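# Testing for Shared Features with Few Queries per Task: Algorithms and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multitask learning via shared features assumes that many Boolean functions on $\{\pm1\}^d$ depend, between them, on only $k$ coordinates. We ask how many tasks it takes to *test* this assumption when each task answers only $m$ membership queries. Two queries per task suffice and, up to logarithmic factors, each further query halves the number of tasks until it is linear in $k$. For $2\le m\le\mathrm{polylog}(k)$, the optimal number of tasks is $\tilde\Theta((k+k^{3/2}/2^m)/\varepsilon)$ when inputs are uniform. When each task has its own unknown input distribution, it is $\tilde\Theta((k+k^2/2^m)/\varepsilon)$, where this second bound also hides factors of $\log d$.

A small per-task budget therefore makes distribution-free testing polynomially harder than uniform testing, and as hard as finding the features. For a single function, all three problems have complexity nearly linear in $k$. Our algorithms pass an unfinished binary search from task to task. Our lower bounds are unconditional and allow full adaptivity.

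## 1 Introduction

Multitask learning is useful when tasks are plentiful but each can supply very few labels, as when every task is a different person. Bairaktari, Blanc, Tan, Ullman, and Zakynthinou [BBT+22] study this situation for Boolean functions that have at most $k$ relevant features in total. They learn large-margin halfspaces efficiently with a number of samples per task that does not depend on the dimension. Later work shows that a shared representation can sometimes be learned from even fewer samples per task than are needed to solve any one task [ABB+24].

Before relying on shared features, one would like to know whether they exist. For one task this is junta testing [FKR+04]. It requires $2^{\Omega(k)}$ random examples [BHK25], but only $\tilde\Theta(k)$ membership queries [Bla09, Sag18], even under an unknown distribution [Bsh19]. These testers, however, run binary searches on a single function. If each task answers only a handful of queries, the function changes before a search can finish, and a feature that matters to one task may be irrelevant to the next.

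In this work we determine, up to logarithmic factors, how many tasks are needed to test for shared features, or to find them, under a per-task query budget. To our knowledge this question has not been studied.

### 1.1 Our Results

We draw $n$ tasks from a population and make at most $m$ queries to each. A tester must accept if the population has at most $k$ relevant features in total. It must reject if every set of $k$ features forces an average error greater than $\varepsilon$. Section 2 gives the formal definitions.

**Testing under the Uniform Distribution.** Our first result gives the tradeoff between $n$ and $m$ for uniform inputs.

**Theorem 1.1 (Informal).** *For $2\le m\le\mathrm{polylog}(k)$, testing for $k$ shared features under the uniform distribution takes $\tilde\Theta((k+k^{3/2}/2^m)/\varepsilon)$ tasks. The hidden factors are polylogarithmic in $k$ and independent of $d$.*

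Thus $(\frac12+o(1))\log_2k$ queries per task are necessary and sufficient to match the nearly linear cost of testing one function.

The two ends of the upper bound correspond to Blais's non-adaptive $\tilde O(k^{3/2})$-query tester, which compares pairs of points [Bla08], and to his adaptive tester [Bla09]. Like the former, we balance estimating the number of relevant features against finding them. The range in between is new, as is the lower bound. The $\tilde\Omega(k^{3/2})$ bound of [CST+17], from which we borrow the use of sparse random subsets of a hidden set, applies only to non-adaptive algorithms.

**Distribution-Free Testing and Feature Selection.** In the model of [BBT+22], every task has its own input distribution. This changes the exponent.

**Theorem 1.2 (Informal).** *For $2\le m\le\mathrm{polylog}(k)$, distribution-free testing takes $\tilde\Theta((k+k^2/2^m)/\varepsilon)$ tasks. So does finding the shared features, whether or not the inputs are uniform. The hidden factors are polylogarithmic in $d$.*

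As a consequence, two queries per task remove the margin assumption from efficient multitask learning of halfspaces (Corollary 3.3). We have not determined whether the factors of $\log d$ can be removed from the bound for distribution-free testing.

All our lower bounds come from one limit on the information that $m$ answers reveal about the shared features. Its factor $2^m$ has the same origin as in distributed estimation from $m$-bit messages [HOW18, ACST23], and our bound for finding features is a close relative of those results. Testing is harder to rule out, because a tester outputs only one bit. For uniform inputs we use the information complexity of detecting a weak correlation [HLPS19]. For unknown distributions we adapt the Hamming-ball construction of [CLS+18].

## 2 Preliminaries

Logarithms are base two, and information is measured in nats. For $x,u\in\{\pm1\}^d$ and $S\subseteq[d]$, let $x^{S\leftarrow u}$ be $x$ with its coordinates in $S$ overwritten by those of $u$. We write $\bar S$ for the complement of $S$, and $\mathrm{Rel}(f)$ for the set of features on which $f$ depends.

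**Definition 2.1 (Shared features).** A *task* is a pair $(f,D)$, where $f:\{\pm1\}^d\to\{\pm1\}$ and $D$ is a distribution on $\{\pm1\}^d$. A *population* $\mathcal P$ is a finitely supported distribution over tasks. It is *uniform* if every $D$ is uniform. A feature is *relevant* if it lies in $\mathrm{Rel}(f)$ for some task in the support, and $\mathcal P$ is *$k$-shared* if it has at most $k$ relevant features. For $U\subseteq[d]$, let
$$\mathrm{dist}(U)=\mathbb E_{(f,D)\sim\mathcal P}\ \min_{h:\,\mathrm{Rel}(h)\subseteq U}\ \Pr_{x\sim D}[h(x)\ne f(x)].$$
We call $\mathcal P$ *$\varepsilon$-far* if $\mathrm{dist}(U)>\varepsilon$ whenever $|U|\le k$.

**Definition 2.2 (Testers and selectors).** An algorithm is given $n$ independent tasks from $\mathcal P$. It receives $m$ unlabeled draws from each, and may query each task's function on at most $m$ points, adaptively and in any order.

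- A *tester* accepts $k$-shared populations and rejects $\varepsilon$-far populations, each with probability at least $2/3$.
- A *selector*, given a $k$-shared population, outputs $U$ with $|U|\le k$ such that $\mathrm{dist}(U)\le\varepsilon$ with probability at least $2/3$.

One query per task is useless. Multiplying each function by a random sign changes neither problem, but makes all the answers independent random bits.

With $(f,D)\sim\mathcal P$, $x\sim D$, and $u$ uniform, define
$$\mathrm{Inf}(S)=\Pr[f(x)\ne f(x^{S\leftarrow u})].$$
For fixed $u$, the function $x\mapsto f(x^{\bar U\leftarrow u})$ depends only on $U$. Hence
$$\mathrm{dist}(U)\le\mathrm{Inf}(\bar U).\tag{1}$$
For uniform populations, $\mathrm{Inf}$ is monotone and subadditive, because this holds for each function [FKR+04].

**Comparison with testing huge objects.** Goldreich and Ron [GR23] also study testers that draw random objects and read them through queries, and [AFL24] tests in that model whether there are few *distinct* objects. A $k$-shared population can contain $2^{2^k}$ distinct functions, and our concern is the cap on queries to each one.

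## 3 Testing and selecting shared features

This section proves the following two theorems. Both algorithms run in time polynomial in $n$ and $d$.

**Theorem 3.1 (Distribution-free upper bound).** *Let $m\ge2$, $1\le k\le d$, and*
$$K=\sum_{\ell=0}^{\lceil\log d\rceil}\min(2^\ell,k)=O(k\log(2d/k)).$$
*There is an algorithm using $O((K+K^2/2^m)/\varepsilon)$ tasks that is both a tester and a selector. It never rejects a $k$-shared population.*

**Theorem 3.2 (Uniform upper bound).** *For $m\ge2$, uniform populations can be tested with*
$$O\left(\frac{\log^7(2k)}{\varepsilon}\left(k+\frac{k^{3/2}}{2^m}\right)\right)$$
*tasks.*

The algorithms record their progress in a *search forest*. Its nodes are sets of features, its roots are disjoint, and the two children of an internal node partition it. A node is *marked* only when we have proof that it contains a relevant feature. Initially nothing is marked.

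A *cell* is an unmarked node that is a root or has a marked parent. We only ever mark cells. A marked node is *minimal* if it has no marked child. We use three immediate properties.

1. The cells and the marked leaves partition the union of the roots. The number of cells is at most the number of roots plus the number of marks.
2. Minimal marked nodes are disjoint, so they certify that many distinct relevant features. Each new mark increases their number by zero or one.
3. Every marked node lies on the path from a root to a minimal marked node.

Throughout this section, $b=2^{m-2}$.

> **Probe**$(f,x,u;\,C_1,\dots,C_s)$, for $s\le b$:
>
> 1. For $0\le t\le s$, let $z_t=x^{(C_1\cup\dots\cup C_t)\leftarrow u}$. Query $z_0$ and $z_s$.
> 2. If the labels differ, find by binary search an index $t$ with $f(z_{t-1})\ne f(z_t)$, and mark $C_t$.
>
> **Select:** Start with one balanced tree whose root is $[d]$ and whose leaves are single features. For each task $(f,D)$, as long as cells remain:
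>
> 1. List the $N$ cells, split the list into $\lceil N/b\rceil$ runs of at most $b$ consecutive cells, and choose a run uniformly.
> 2. Draw $x\sim D$ and a uniform $u$. Obtain $x'$ from $x$ by overwriting with $u$ all the cells that precede the run.
> 3. Call **Probe** with $f,x',u$ and the cells of the run.
> 4. Reject if there are more than $k$ minimal marked nodes.
>
> At the end, accept and output the set $U$ of marked leaves.

*Figure 1: A binary search shared among tasks.*

Probe makes at most $2+\lceil\log s\rceil\le m$ queries. The points $z_{t-1}$ and $z_t$ differ only in $C_t$, so the marked cell does contain a relevant feature.

### 3.1 Proof of Theorem 3.1

*Proof.* By property 2, Select never rejects a $k$-shared population. Until it rejects, we have $|U|\le k$, at most $K$ marks by property 3, and at most $K+1$ cells by property 1.

Overwriting the runs one after another turns $x$ into $x^{\bar U\leftarrow u}$. If these two points have different labels, then overwriting some run changes the label. Each task therefore produces a mark with probability at least
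$$\frac{\mathrm{Inf}(\bar U)}{\lceil(K+1)/b\rceil}.\tag{2}$$
Let $T$ be the number of tasks used until Select rejects or $\mathrm{Inf}(\bar U)\le\varepsilon$. At most $K+1$ marks are ever made, so
$$\mathbb E\,T\le(K+1)\lceil(K+1)/b\rceil/\varepsilon.$$
Take $n$ to be three times this bound, so that $T\le n$ with probability at least $2/3$.

If the population is $\varepsilon$-far, (1) rules out $\mathrm{Inf}(\bar U)\le\varepsilon$, so Select rejects at time $T$. If it is $k$-shared, then $\mathrm{dist}(U)\le\varepsilon$ at time $T$, and this remains true as $U$ grows. ∎

We obtain a multitask analogue of the reduction of Blum, Hellerstein, and Littlestone [BHL95], in which the search for features costs each task only two queries.

**Corollary 3.3.** *Let $\mathcal C$ be closed under fixing features to constants. Suppose that an algorithm $\mathcal L$, given any $U$ with $|U|\le k$ and $m_0\ge1$ examples, learns $\{f\in\mathcal C:\mathrm{Rel}(f)\subseteq U\}$ to expected error $\varepsilon$ under every distribution. Let $c$ be a large enough constant. Then any $n\ge cK^2m_0^2/\varepsilon^3$ fixed tasks from $\mathcal C$ with at most $k$ relevant features in total can be learned to expected average error $3\varepsilon$. This takes $m_0+1$ examples and two queries per task, $n$ runs of $\mathcal L$, and polynomial additional time.*

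*Proof.* Let $\mathcal P$ choose one of the $n$ tasks at random, and let $\eta=\varepsilon/(m_0+1)$. Run Select with $m=2$ on $\lfloor\eta n/2\rfloor$ tasks sampled without replacement.

Omitting the tasks already used lowers the numerator of (2) by at most $\eta/2$. At most $K$ marks are made, so the expected number of steps with $\mathrm{Inf}(\bar U)>\eta$ is at most $2K(K+1)/\eta$. By Markov's inequality, except with probability $\varepsilon$, the final $U$ contains a set $U'$ with $\mathrm{Inf}(\overline{U'})\le\eta$.

Now run $\mathcal L$ with $U$ and fresh examples on each task $(f,D)$. For every $u$, the function $f_u(x)=f(x^{\overline{U'}\leftarrow u})$ is a valid target for $\mathcal L$. Let $\delta_u=\Pr_D[f\ne f_u]$. All $m_0$ labels agree with $f_u$ except with probability $m_0\delta_u$, so the expected error is at most $\varepsilon+(m_0+1)\delta_u$. Averaging over $u$ and the tasks gives at most $2\varepsilon$. ∎

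For arbitrary affine halfspaces, linear programming gives $m_0=O((k/\varepsilon)\log(2/\varepsilon))$.

### 3.2 A core of influential blocks

We now consider uniform populations. Let $B=100k^2$ and $L=\lceil\log B\rceil+1$. Assign each feature independently to one of $B$ random *blocks*.

**Fact 3.4 ([DS05, Fri08]).** *Suppose any two members of a set family $\mathcal F$, possibly equal, share at least $t$ elements. If $J$ contains each element independently with probability $p<1/(t+1)$, then $\Pr[J\in\mathcal F]\le p^t$.*

The next lemma is due to Blais, Weinstein, and Yoshida [BWY12] for one function. We repeat their argument for a population.

**Lemma 3.5.** *If $\mathcal P$ is $\varepsilon$-far, then with probability at least $0.98$, every union $J$ of $k$ blocks satisfies $\mathrm{Inf}(\bar J)\ge\varepsilon/3$.*

*Proof.* Let $\mathcal F=\{J\subseteq[d]:\mathrm{Inf}(\bar J)<\varepsilon/3\}$. Suppose first that two members intersect in a set $J_0$ of size at most $2k$. By subadditivity and (1), every $J\in\mathcal F$ has $|J\cap J_0|>k$. With probability at least $1-2k^2/B=0.98$, the elements of $J_0$ fall in distinct blocks. Then no union of $k$ blocks belongs to $\mathcal F$.

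Otherwise, Fact 3.4 applies with $t=2k+1$ and $p=k/B$. The failure probability is at most $\binom Bkp^{2k+1}\le(ep)^kp\le0.02$. ∎

From now on we identify a set of blocks with its union. We show that a far population has more than $k$ blocks whose influence is large compared with their excess over $k$.

**Lemma 3.6 (Core).** *Assume the conclusion of Lemma 3.5, and let $\alpha=\varepsilon/(6L)$. There are $g\ge1$ and a set $W$ of $k+g$ blocks such that*
$$\mathrm{Inf}(S)\ge\alpha\min(|S|/g,\,1)\quad\text{for every set of blocks }S\subseteq W.$$

*Proof.* Let $H_t=\sum_{i=1}^t1/i$. Among sets of at least $k$ blocks, choose $W$ to minimize
$$\mathrm{Inf}(\bar W)+\alpha H_{|W|-k}.$$
The set of all blocks has value at most $\alpha L=\varepsilon/6$, whereas each set of $k$ blocks has value at least $\varepsilon/3$. Thus $g=|W|-k\ge1$.

For $S\subseteq W$ with $|S|\le g$, subadditivity and comparison with $W\setminus S$ give
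$$\mathrm{Inf}(S)\ge\mathrm{Inf}(\bar W\cup S)-\mathrm{Inf}(\bar W)\ge\alpha(H_g-H_{g-|S|})\ge\alpha|S|/g.$$
Monotonicity handles larger sets. ∎

### 3.3 Proof of Theorem 3.2

When $g$ is small, the core blocks are influential enough for us to certify $k+1$ relevant features. When $g$ is large, the excess is already visible in a random subsample of the blocks. The tester does not know $g$, so it tries every sampling rate.

> **Uniform-Test:** Draw the blocks. For each $p\in\{1,\frac12,\frac14,\dots\}$ with $p\ge1/k$:
>
> 1. Set $\kappa=k$ if $p=1$, and $\kappa=\lceil pk+10\sqrt{Lpk}\rceil$ otherwise. Set $N=2\kappa L$.
> 2. Keep each block independently with probability $p$, and assign each kept block to one of $\kappa$ roots at random. Below each nonempty root, build an unmarked balanced tree whose leaves are blocks.
> 3. For each of $n_0$ fresh tasks, pad the list of cells with empty sets to length $N$. Call **Probe** on $\min(b,N)$ distinct random entries, with $x,u$ uniform. Reject if there are more than $\kappa$ minimal marked nodes.
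>
> Accept if no rate leads to rejection.

*Figure 2: The uniform tester. Here $n_0=cL^6(k+k^{3/2}/b)/\varepsilon$ for a large constant $c$.*

Every root-to-leaf path has at most $L$ nodes. Before rejection there are thus at most $\kappa+\kappa L\le N$ cells, so step 3 is well defined. There are at most $L$ rates, which gives the stated number of tasks.

*Proof of Theorem 3.2.* Suppose $\mathcal P$ is $k$-shared. Rejection requires that more than $\kappa$ kept blocks contain relevant features. This is impossible for $p=1$. For each other rate it has probability at most $1/(100L)$, by Chebyshev's inequality.

Now suppose $\mathcal P$ is $\varepsilon$-far. Assume the conclusion of Lemma 3.5, and take $W$ and $g$ from Lemma 3.6.

*Choosing the rate.* Let $g'=\min(g,k)$ and $p^*=900Lk/g'^2$. Let $p$ be the smallest power of two that is at least $\min(p^*,1)$. The tester tries this rate. Since $p\le\min(1,2p^*)\le\sqrt{2p^*}$,
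$$pg'\le\sqrt{1800Lk}.\tag{3}$$
Let $w$ be the number of kept blocks of $W$. We claim that with probability at least $0.99$,
$$pk\le\kappa<\kappa+1\le2pk,\qquad w\ge\kappa+1,\qquad w\ge p(k+g)/2.\tag{4}$$
This is immediate for $p=1$. Otherwise $p\ge p^*$, so $pk\ge900L$, which gives the first statement. Chebyshev's inequality gives
$$\Pr[w<pk+pg/2]\le\frac{4(k+g)}{pg^2}\le\frac{8k}{pg'^2}<0.01.$$
Since $pg/2\ge15\sqrt{Lpk}$, the other two statements follow.

The number of blocks of $W$ in a given root is binomial with mean $p(k+g)/\kappa\le2g$. By a Chernoff bound, it exceeds $12gL$ with probability at most $2^{-12gL}$. So with probability at least $0.99$, no root has more than $12gL$ such blocks. Fix a forest satisfying this and (4).

*The wait for one mark.* Consider a time before rejection at which $F\le\kappa$ blocks of $W$ are marked leaves. The other $r=w-F\ge1$ kept blocks of $W$ lie in cells. Let $\pi=\min(b,N)/N$, and let $X$ count the blocks of $W$ in the chosen cells. Each cell is chosen with probability $\pi$, and each pair with probability at most $\pi^2$. Hence
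$$\mathbb EX=\pi r,\qquad\mathbb EX^2\le(\pi r)^2+12gL\pi r.$$
Probe makes a mark with probability equal to the influence of the union of the chosen cells. By monotonicity, Lemma 3.6, and Cauchy–Schwarz, this probability is on average at least
$$\alpha\,\mathbb E\frac{X}{X+g}\ \ge\ \alpha\frac{(\mathbb EX)^2}{\mathbb E[X(X+g)]}\ \ge\ \frac{\alpha\pi r}{\pi r+13gL}.$$
Put $v=\kappa+1-F$. By (4), $r/v\ge w/(\kappa+1)\ge(k+g)/(4k)$, and so $g/r\le4g'/v$. The expected number of tasks until the next mark is therefore at most
$$\frac1\alpha\left(1+\frac{52g'L}{\pi v}\right).\tag{5}$$

*The number of marks.* A mark need not make progress on $W$, since the binary search may end in some other cell. Nevertheless, at most $vL$ further marks can be made. Up to and including rejection there are at most $\kappa+1$ minimal marked nodes. Of these, $F$ are the leaves above, whose root paths are already marked. By property 3, every further mark lies on one of the at most $v$ other paths.

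The value $v$ never increases. Divide the run into at most $L$ phases, where $2^j\le v<2^{j+1}$ in phase $j$. That phase contains at most $2^{j+1}L$ marks. Summing (5), the expected number of tasks until rejection is
$$O\left(\frac1\alpha\left(kL+\frac{g'L^3}{\pi}\right)\right).$$
We have $1/\pi\le1+4pkL/b$. Together with (3), this bounds the expectation by $O(L^6(k+k^{3/2}/b)/\varepsilon)$.

For large $c$, Markov's inequality gives rejection within $n_0$ tasks with probability at least $0.9$. The total failure probability is at most $0.02+0.01+0.01+0.1<1/3$. ∎

## 4 Lower Bounds

**Theorem 4.1.** *Let $k$ be sufficiently large, $d\ge2k$, $m\ge2$, and $\varepsilon\le1/5$.*

*(a) Every selector for uniform populations needs $\Omega\big(\frac1\varepsilon(\frac{k^2}{2^m}+\frac km)\big)$ tasks.*

*(b) Every tester for uniform populations needs $\Omega\big(\frac1\varepsilon(\frac{k^{3/2}}{2^m}+\frac km)\big)$ tasks.*

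*(c) Every distribution-free tester needs $\Omega\big(\frac1\varepsilon(\frac{k^2}{2^m\log k}+\frac km)\big)$ tasks.*

We may add features that are irrelevant, independent, and uniform, so it suffices to construct instances with at most $2k$ features. Our instances are random, so by averaging we may fix the algorithm's coins. Set $\beta=5\varepsilon$. A *trivial task* is a constant function under the uniform distribution.

The features will be the pairs in $[G]\times\{\pm1\}$. A secret $a\in\{\pm1\}^G$ specifies the set
$$V_a=\{(j,a_j):j\in[G]\}.$$
We write $A\sim V_a[\tau]$ if $A\subseteq V_a$ contains each element independently with probability $\tau$. We write $\chi_A$ for the parity of the features in $A$.

**Definition 4.2.** A *$(\beta,\tau)$-protocol* has $n$ players and public randomness $\omega$ that is independent of $a$. The value of $\omega$ determines which players are *active*, and each is active with probability at most $\beta$. Every active player $i$ holds an independent $A_i\sim V_a[\tau]$ and writes at most $m$ bits on a common board. The next speaker is determined by $\omega$ and the board. The bit written may also depend on the speaker's set. The transcript $\Pi$ consists of $\omega$ and the final board.

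### 4.1 The information revealed by short answers

Let $\mathrm{Hel}^2(P,Q)=\sum_y(\sqrt{P(y)}-\sqrt{Q(y)})^2$, and let $a^{\oplus j}$ be $a$ with coordinate $j$ flipped.

**Fact 4.3 (Log-Sobolev inequality [Gro75, DSC96]).** *If $a$ has independent coordinates and $F\ge0$, then*
$$\mathbb E[F\ln F]-\mathbb EF\ln\mathbb EF\le\tfrac12\sum_j\mathbb E\Big(\sqrt{F(a)}-\sqrt{F(a^{\oplus j})}\Big)^2.$$

If $Y$ has law $P_a$ given $a$, then taking $F(a)=P_a(y)$ and summing over $y$ gives
$$I(a;Y)\le\tfrac12\sum_j\mathbb E\,\mathrm{Hel}^2(P_a,P_{a^{\oplus j}}).\tag{6}$$

**Fact 4.4 (Fano's inequality).** *Suppose an event has probability $p$ under the joint law of $(a,\Pi)$, and at most $q$ under the product of the marginals. Then $p\ln(1/q)\le I(a;\Pi)+1$.*

**Lemma 4.5.** *Let $\tau\le1/2$. Suppose the coordinates of $a$ are independent, and each takes each value with probability at least $1/4$. Then every $(\beta,\tau)$-protocol satisfies*
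$$I(a;\Pi)\le100\,\beta n\min(2^m\tau,\,m).$$

*Proof.* Write $\mu=\min(2^m\tau,m)$. Since $\omega$ is independent of $a$, we may fix it and prove the bound $100n'\mu$, where $n'$ is the number of active players.

Fix $a$, and let $P_a$ be the law of the board $Y$. Let $\xi_{ij}$ indicate whether $(j,a_j)\in A_i$, and define
$$r_{ij}=\frac{\Pr[\xi_{ij}=0\mid Y]}{1-\tau}=1-\frac{\mathbb E[\xi_{ij}-\tau\mid Y]}{1-\tau}.$$

*One player.* We first show that for each $i$,
$$\sum_j\mathbb E(r_{ij}-1)^2\le2\mu.\tag{7}$$
By Jensen's inequality, conditioning also on the other players' sets can only increase the left side. Once those sets are fixed, $Y$ is a function of $A_i$ with at most $2^m$ values.

The variables $(\xi_{ij}-\tau)/\sqrt{\tau(1-\tau)}$ are orthonormal. Bessel's inequality for the indicator of $Y=y$ gives
$$\Pr[Y=y]\sum_j\mathbb E[\xi_{ij}-\tau\mid Y=y]^2\le\tau(1-\tau).$$
Summing over $y$ bounds the left side of (7) by $2^m\tau/(1-\tau)\le2\cdot2^m\tau$. Alternatively, Pinsker's inequality bounds it by $2\sum_jI(\xi_{ij};Y)$. The $\xi_{ij}$ are independent, so this is at most $2I(A_i;Y)\le2m$. This proves (7).

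*Deleting one feature.* Let $P_a^{-j}$ be the law of the board conditioned on $\xi_{ij}=0$ for all $i$. The tuples of sets that produce a given board form a product set, so the $A_i$ are independent given $Y$. By Bayes' rule,
$$R:=\frac{P_a^{-j}(Y)}{P_a(Y)}=\prod_ir_{ij}.$$
Also $\mathbb Er_{ij}=1$, and conditional independence gives $\mathbb E[r_{ij}r_{i'j}]=1$ for $i\ne i'$. Thus $Z=\sum_i(r_{ij}-1)$ has mean zero and second moment
$$\Delta_j=\sum_i\mathbb E(r_{ij}-1)^2.$$

Let $E$ be the event that $r_{ij}<1/2$ for some $i$. By Chebyshev's inequality, $\Pr[E]\le4\Delta_j$. Outside $E$, we use $e^t\ge1+t$, together with $\ln r\ge(r-1)-(r-1)^2$ for $r\ge1/2$, to get
$$\sqrt R\ge1+\tfrac12Z-\tfrac12\sum_i(r_{ij}-1)^2.$$
Cauchy–Schwarz gives $|\mathbb E[Z\mathbf 1_E]|\le2\Delta_j$. Therefore $\mathbb E\sqrt R\ge1-4\Delta_j-\Delta_j-\Delta_j/2$, and
$$h_j(a):=\mathrm{Hel}^2(P_a,P_a^{-j})=2-2\,\mathbb E\sqrt R\le11\Delta_j.$$
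By (7), $\sum_jh_j(a)\le22n'\mu$ for every $a$.

*Flipping one coordinate.* The law $P_a^{-j}$ does not depend on $a_j$. The triangle inequality therefore gives
$$\mathrm{Hel}^2(P_a,P_{a^{\oplus j}})\le2h_j(a)+2h_j(a^{\oplus j}).$$
Flipping a coordinate changes the probability of $a$ by a factor of at most three. So (6) yields $I(a;Y)\le4\sum_j\mathbb Eh_j(a)\le88n'\mu$. ∎

*Proof of Theorem 4.1(a).* Let $G=k$ and $\tau=8/k$, and draw $a$ uniformly. With probability $\beta$ a task is $\chi_A$ for $A\sim V_a[\tau]$, and otherwise it is trivial. Running the selector is a $(\beta,\tau)$-protocol in which the nontrivial tasks are the active players.

If $|V_a\setminus U|\ge k/4$, then $\mathrm{dist}(U)\ge\beta(1-e^{-2})/2>\varepsilon$. So the selector outputs $U$ with $|U\cap V_a|>3k/4$ with probability at least $2/3$. For any fixed $U$ of size at most $k$, Hoeffding's inequality bounds the probability of this event by $e^{-k/8}$. Fact 4.4 gives $I(a;\Pi)=\Omega(k)$, and Lemma 4.5 completes the proof. ∎

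### 4.2 Testing under the uniform distribution

Here the population has two groups of tasks with different secrets, and the tester must estimate how much their features overlap. We use an inequality of Hadar, Liu, Polyanskiy, and Shayevitz, which builds on [LCV17].

**Fact 4.6 ([HLPS19, Equation (10)]).** *Alice holds $a$ and Bob holds $a'$, where the pairs $(a_j,a'_j)$ are independent pairs of unbiased signs with correlation $\rho$. Let $P^\rho$ be the law of the transcript $\Pi$ of a randomized interactive protocol. Then*
$$\mathrm{KL}(P^\rho\,\|\,P^0)\le\rho^2\,I(\Pi;a,a'),$$
*where the mutual information is computed at correlation $\rho$.*

*Proof of Theorem 4.1(b).* Choose $G$ with $|3G/2-10\sqrt G-k|\le1$. For large $k$ we have $k/2\le G\le k$. Let $\tau=1/\sqrt G$ and $\rho=40/\sqrt G\le1/2$.

Given $a$ and $a'$, define a population as follows. With probability $\beta/2$ a task is $\chi_A$ for $A\sim V_a[\tau]$. With probability $\beta/2$ it is $\chi_A$ for $A\sim V_{a'}[\tau]$. Otherwise it is trivial.

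The number of relevant features is $G+|\{j:a_j\ne a'_j\}|$. By Chebyshev's inequality, it is within $5\sqrt G$ of its mean with probability at least $0.99$. On that event:

- At correlation $\rho$, it is at most $3G/2-15\sqrt G\le k$, so the population is $k$-shared.
- At correlation $0$, it is at least $k+4\sqrt G$. Every $U$ of size at most $k$ then misses at least $2\sqrt G$ elements of $V_a$ or of $V_{a'}$. Hence $\mathrm{dist}(U)\ge\beta(1-e^{-2})/4>\varepsilon$.

The tester's acceptance probabilities at the two correlations thus differ by at least $0.32$.

Alice and Bob can simulate the tester. They choose the task types and unlabeled points publicly. Each privately samples the sets for their own group and announces the answers to its queries. By Pinsker's inequality, $\mathrm{KL}(P^\rho\|P^0)\ge0.2$, so Fact 4.6 gives $I(\Pi;a,a')\ge G/8000$.

On the other hand,
$$I(\Pi;a,a')=I(\Pi;a)+I(\Pi;a'\mid a)\le I(a;a')+I(\Pi;a\mid a')+I(\Pi;a'\mid a).$$
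The first term is at most $G\rho^2=1600$. For the second, fix $a'$ and add Bob's sets to the public randomness, which can only increase the information. What remains is a $(\beta,\tau)$-protocol, and the coordinates of $a$ are independent with probabilities in $[1/4,3/4]$. Lemma 4.5 applies, and likewise to the third term. Thus
$$G/8000\le1600+200\,\beta n\min(2^m/\sqrt G,\,m),$$
which proves the claim. ∎

### 4.3 Distribution-free testing

We now construct populations whose violations stay hidden until the tester has learned $\Omega(k)$ bits about $a$. Let $G=k$ and $\tau=200\ln k/k$.

**Definition 4.7.** The populations $\mathcal P^{\mathrm{yes}}_a$ and $\mathcal P^{\mathrm{no}}_a$ give a trivial task with probability $1-\beta$. Otherwise, draw $A\sim V_a[\tau]$ and a list $X$ of $s$ independent uniform points of $\{\pm1\}^{2k}$. The distribution $D$ returns a random entry of $X$ with probability $1/2$, and a uniform point otherwise.

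- In $\mathcal P^{\mathrm{yes}}_a$, take $s=k^4$. Set $f(z)=1$ exactly when some $x\in X$ agrees with $z$ on $A$.
- In $\mathcal P^{\mathrm{no}}_a$, take $s=\lceil2^{1.1k}\rceil$. Set $f(z)=1$ exactly when some $x\in X$ agrees with $z$ on $A$ and is within Hamming distance $k/10$ of $z$.

**Lemma 4.8.** *For every $a$, the population $\mathcal P^{\mathrm{yes}}_a$ is $k$-shared and $\mathcal P^{\mathrm{no}}_a$ is $\varepsilon$-far.*

*Proof.* All relevant features of $\mathcal P^{\mathrm{yes}}_a$ lie in $V_a$.

Now consider $\mathcal P^{\mathrm{no}}_a$. By Hoeffding's inequality, a ball of radius $k/10$ has uniform measure at most $e^{-0.81k}$. So $f=1$ on at most an $se^{-0.81k}\le e^{-0.04k}$ fraction of the cube, while $f=1$ on all of $X$.

Fix $U$ with $|U|\le k$. Let $\delta$ be the total variation distance between the uniform distribution on $\{\pm1\}^U$ and the projection of a random entry of $X$. By Cauchy–Schwarz, $\mathbb E\delta\le\frac12\sqrt{2^k/s}=o(1)$. Every $h$ that depends only on $U$ has error at least
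$$\tfrac12\Pr_{x\in X}[h(x)=-1]+\tfrac12\Big(\Pr_{z\text{ uniform}}[h(z)=1]-e^{-0.04k}\Big)\ge\tfrac12\big(1-\delta-e^{-0.04k}\big).$$
Hence $\mathrm{dist}(U)\ge\beta(1/2-o(1))>\varepsilon$. ∎

*Proof of Theorem 4.1(c).* Part (b) supplies the term $k/m$, which is the larger term when $2^m>k$. We may therefore assume $2^m\le k$. We may also assume $\beta n\le k^2$, since otherwise we are done. Draw $a$ uniformly.

We compare both populations with an *ideal experiment*. Each task is active with probability $\beta$ and trivial otherwise. An active task has a set $A\sim V_a[\tau]$ and $m$ uniform unlabeled draws, each publicly *flagged* with probability $1/2$. It answers $1$ exactly when the query agrees on $A$ with a flagged draw. This is a $(\beta,\tau)$-protocol. Let $\Pi$ be its transcript.

To couple an active task with a real one, give each flagged draw a random position in the list $X$. If the positions are distinct, put the draws there and fill the other positions with independent uniform *hidden points*. The real and ideal runs coincide unless one of the following occurs in some active task of the ideal run.

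1. Two flagged draws receive the same position.
2. A query agrees with a hidden point on $A$ (in the yes case), or is within distance $k/10$ of a hidden point (in the no case).
3. In the no case, a query agrees with a flagged draw on $A$ but is at distance more than $k/10$ from it.

Per active task, event 1 has probability at most $m^2/k^4$. The hidden points are independent of the ideal run. So event 2 has probability at most $mk^4\,\mathbb E2^{-|A|}\le mk^{-96}$ in the yes case, and at most $me^{-0.04k}$ in the no case. The expected number of active tasks is at most $k^2$, so events 1 and 2 have total probability $o(1)$.

By Lemma 4.8, the tester distinguishes the two real runs with advantage at least $1/3$. Event 3 must therefore have probability at least $1/3-o(1)$.

For a query and a flagged draw of the same task, call the set $S$ of features on which they differ a *difference set*. Event 3 says that some difference set has $|S|>k/10$ and $S\cap A=\emptyset$. Call $S$ *evasive* if $|S|>k/10$ and $|S\cap V_a|<k/40$.

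Non-evasive sets are unlikely to cause event 3. Consider one active task, and fix $a$, the public randomness, and the sets of all other tasks. The queries to this task now come from a decision tree with fewer than $2^m$ query nodes. So at most $m2^m$ difference sets are possible. Each one that is large and non-evasive misses $A$ with probability at most $e^{-\tau k/40}=k^{-5}$. The total contribution is at most $k^2\cdot m2^m\cdot k^{-5}=o(1)$.

It follows that $\Pi$ contains an evasive difference set with probability at least $1/3-o(1)$.

For a fixed $S$ with $|S|>k/10$, the quantity $|S\cap V_a|$ is a sum of $k$ independent indicators with total mean $|S|/2$. By Hoeffding's inequality, $S$ is evasive with probability at most $e^{-k/800}$. If $a$ were independent of $\Pi$, an evasive difference set would thus occur with probability at most $k^2m^2e^{-k/800}=e^{-\Omega(k)}$. Fact 4.4 and Lemma 4.5 now give
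$$\Omega(k)\le I(a;\Pi)\le100\,\beta n\,2^m\cdot\frac{200\ln k}{k},$$
so $n=\Omega(k^2/(\varepsilon2^m\log k))$. ∎

**Three per-task budgets.** For a concrete comparison, take constant $\varepsilon$ and $2k\le d\le\mathrm{poly}(k)$, and ignore logarithmic factors. With two queries per task, uniform testing takes $k^{3/2}$ tasks, while distribution-free testing and selection take $k^2$. With $\frac12\log k$ queries per task, uniform testing takes $k$ tasks and the other two take $k^{3/2}$. With $\log k$ queries per task, all three take $k$.
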